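# A Short Proof of Statistical Consistency for Approximate Model Predictive Control with a Realizable Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate model predictive control replaces online optimization by a learned policy. Milios, Wabersich, Berkel, Gruber, and Zeilinger showed that exact minimizers of an empirical one-step look-ahead loss approach the set of loss-optimal inputs with probability 1. Their setting has a continuous loss and independent samples from a compactly supported distribution. The policy class is continuous, respects the input constraints, has a compact parameter set, and is realizable, meaning that it contains an optimal policy. Their proof uses a uniform law of large numbers and a consistency theorem from stochastic programming. We give an elementary proof in the same setting that needs neither an expected loss nor any law of large numbers. Every empirical minimizer is already optimal at every training state, so it suffices that the training states are dense. The convergence is uniform over the support and over all empirical minimizers.

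## I. Introduction

Model predictive control (MPC) solves an optimization problem at each time step, which can be too expensive for embedded hardware. Approximate MPC (AMPC) moves this effort offline by training an explicit policy. If several inputs are optimal at one state, however, regression on solver outputs may return their average, which need not be optimal. This motivates imitation learning (IL) methods that judge an input by its cost.

In [1], the cost of an input is obtained by solving the MPC problem with the first input fixed. The authors of [2] instead learn the MPC value function and minimize a one-step look-ahead cost online. Milios et al. [3] combine these ideas and train a policy on the look-ahead cost. Their main theorem [3, Theorem 1] states that this procedure is statistically consistent for a continuous, compactly parameterized, realizable policy class.

The proof in [3] is the only one of this theorem that we know. It establishes measurability and integrability, applies a uniform law of large numbers [4, Theorem 7.48], deduces convergence of minimizers from [4, Theorem 5.3], and then identifies the minimizers of the expected loss. Wald's classical method [5] could replace the uniform law, but would still need the strong law, a covering argument, and the identification step. A different line of work [6] obtains convergence from dense samples by interpolating solver outputs. It concerns a different estimator and imposes convexity-type conditions on the solution sets or on the solver's choices.

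*Contribution:* We show that realizability, which [3] already assumes, makes the passage through the expected loss unnecessary. In the setting of [3], restated in Assumptions 1–3 below, we obtain the following.

1) Elementary proof: Consistency follows in three short steps. Beyond basic properties of continuous functions, they use only sequential compactness and the fact that a countable union of null events is null.

2) Full strength: A single event of probability 1 serves all states in the support and all exact empirical minimizers, and the convergence is uniform in both. We also recover the parameter convergence shown within the proof in [3].

The ingredients are classical. Subtracting the loss of a common minimizer is the usual normalization in the interpolation regime of learning; see the remark following [7, Assumption 1]. The parameters that fit all samples form a version space in the sense of [8]. Density of the samples is the idea behind the nearest-neighbor lemma of Cover and Hart [9]. Passing to an accumulation point is the standard argument for discretization methods in semi-infinite programming [10]. Our contribution is the observation that these ideas suffice for [3, Theorem 1]. The proof below invokes none of the cited results.

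*Outline:* Section II fixes the setting. Section III contains the theorem, its proof, and its consequences. Section IV works out an example, and the Appendix examines three conventions of the setting.

*Notation:* We write $\mathrm d(a,\mathcal B):=\inf_{b\in\mathcal B}\|a-b\|$ and $\mathbb D(\mathcal A,\mathcal B):=\sup_{a\in\mathcal A}\mathrm d(a,\mathcal B)$. The support of a distribution is the smallest closed set of probability 1. Thus, every open ball that meets the support has positive probability.

## II. Preliminaries

Let the system be $x(k+1)=f(x(k),u(k))$, with state $x(k)\in\mathbb R^{n_x}$ and input $u(k)\in\mathbb U\subseteq\mathbb R^{n_u}$.

### A. Loss Function

Given a stage cost $\ell$ and a fixed approximation $V$ of the MPC value function, the loss of [3] and its set of optimal inputs are

$$
L(x,u):=\ell(x,u)+V(f(x,u)),\qquad \Pi^*(x):=\arg\min_{u\in\mathbb U}L(x,u). \tag{1}
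$$

The set $\Pi^*(x)$ may have several elements. As in [3, Theorem 1], it is the target of learning, and the MPC problem from which $V$ was obtained plays no further role.

### B. Problem Formulation

Let $\mathcal P$ be a distribution with compact support $\mathcal S\subset\mathbb R^{n_x}$, and let $x_1,x_2,\ldots\in\mathcal S$ be independent samples from $\mathcal P$. The density assumed in [3] is not needed. For a policy $\pi(x,\theta)$ with parameters in a compact set $\Theta\subset\mathbb R^{n_p}$, the empirical minimizers for $n$ samples are

$$
\Theta_n:=\arg\min_{\theta\in\Theta}\ \frac1n\sum_{j=1}^n L(x_j,\pi(x_j,\theta)). \tag{2}
$$

Our objective is to show that the policies with parameters in $\Theta_n$ approach $\Pi^*$ on $\mathcal S$. Throughout, policies produce admissible inputs.

**Assumption 1.** $\pi(x,\theta)\in\mathbb U$ for every $(x,\theta)\in\mathcal S\times\Theta$.

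This follows from the standing Assumption 2 of [3].

## III. Theoretical Analysis

Section III-A proves consistency. Section III-B derives convergence of the parameters and of the loss from the same argument.

### A. Statistical Consistency

The first hypothesis of the theorem is continuity.

**Assumption 2.** The functions $f$, $\ell$, $V$, and $\pi$ are continuous.

For $V$ and $\pi$ this is [3, Assumption 4], and $f$ is assumed differentiable there. Continuity of $\ell$ is implicit in [3], whose proof uses continuity of $L$. The Appendix shows that this condition, Assumption 1, and the usual meaning of support cannot be omitted.

The second hypothesis is realizability, which is [3, Assumption 5].

**Assumption 3.** The set $\Theta^*:=\{\theta\in\Theta\mid \pi(x,\theta)\in\Pi^*(x)\text{ for all }x\in\mathcal S\}$ is nonempty.

**Theorem 1.** *In the setting of Section II, let Assumptions 1–3 hold. Then, with probability 1,*

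$$
\sup_{\theta\in\Theta_n}\ \sup_{x\in\mathcal S}\ \mathrm d\big(\pi(x,\theta),\Pi^*(x)\big)\xrightarrow{n\to\infty}0. \tag{3}
$$

In particular, $\mathrm d(\pi(x,\hat\theta_n),\Pi^*(x))\to0$ for every $x\in\mathcal S$ and every choice of $\hat\theta_n\in\Theta_n$, which is the assertion of [3, Theorem 1].

*Proof.* Fix $\theta^*\in\Theta^*$ and define the excess loss

$$
g(x,\theta):=L(x,\pi(x,\theta))-L(x,\pi(x,\theta^*)).
$$

By Assumption 2, $g$ is continuous on $\mathcal S\times\Theta$. Since $\pi(x,\theta^*)$ minimizes $L(x,\cdot)$ over $\mathbb U$ and $\pi(x,\theta)\in\mathbb U$,

$$
g(x,\theta)\ge0,\quad\text{with equality if and only if }\pi(x,\theta)\in\Pi^*(x). \tag{4}
$$

1) *Empirical minimizers are optimal at every sample:* Up to a term independent of $\theta$, the objective in (2) equals $\frac1n\sum_{j=1}^n g(x_j,\theta)$. The summands are nonnegative and all vanish at $\theta^*$. Hence

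$$
\Theta_n=\{\theta\in\Theta\mid g(x_1,\theta)=\dots=g(x_n,\theta)=0\}. \tag{5}
$$

2) *The samples are dense:* An open ball $B$ that meets $\mathcal S$ has $\mathcal P(B)>0$, so the probability that all samples miss it is $\lim_{n}(1-\mathcal P(B))^n=0$. Only countably many such balls have rational center and radius. With probability 1, each of them contains a sample, and then $\{x_j\}_{j\geq1}$ is dense in $\mathcal S$. Fix any such realization.

3) *Limits are optimal everywhere:* Suppose (3) fails. Then there is an $\varepsilon>0$ such that, for infinitely many $n$, some $(z_n,\theta_n)\in\mathcal S\times\Theta_n$ satisfies $\mathrm d(\pi(z_n,\theta_n),\Pi^*(z_n))>\varepsilon$. By compactness, pass to a subsequence along which $(z_n,\theta_n)\to(\bar z,\bar\theta)\in\mathcal S\times\Theta$.

For each $j$, (5) gives $g(x_j,\theta_n)=0$ once $n\ge j$, so $g(x_j,\bar\theta)=0$. The continuous function $g(\cdot,\bar\theta)$ therefore vanishes on a dense subset of $\mathcal S$, and hence on $\mathcal S$. By (4), $\bar\theta\in\Theta^*$. In particular, $\pi(z_n,\bar\theta)\in\Pi^*(z_n)$, and thus

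$$
\varepsilon<\|\pi(z_n,\theta_n)-\pi(z_n,\bar\theta)\|.
$$

Both terms inside the norm tend to $\pi(\bar z,\bar\theta)$, a contradiction. ∎

Probability enters only in step 2, through an event that depends on the samples alone. Consequently, the minimizers need not be chosen measurably, and (3) also holds for every deterministic sequence that is dense in $\mathcal S$. If $\pi$ is only separately continuous in $x$ and $\theta$, the same proof with a fixed $z_n=x$ gives the pointwise assertion of [3].

Realizability is what makes step 1 possible. Without it, the route through [4] still shows convergence to the minimizers of the expected loss. Our argument does not address that case, which lies outside [3, Theorem 1].

### B. Convergence of Parameters and Losses

The proof in [3] also shows that the empirical parameters approach $\Theta^*$. Moreover, [3, Sec. IV-B] uses a uniformly small excess loss on $\mathcal S$ to motivate the error bound assumed in its separate stability theorem. Both properties follow from step 3.

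**Corollary 1.** *Under the conditions of Theorem 1, with probability 1,*

$$
\mathbb D(\Theta_n,\Theta^*)\to0\qquad\text{and}\qquad \sup_{\theta\in\Theta_n}\ \sup_{x\in\mathcal S}\ g(x,\theta)\to0 .
$$

*Proof.* Fix a dense realization of the samples. If either limit fails, there is an $\varepsilon>0$ such that, for infinitely many $n$, some $(z_n,\theta_n)\in\mathcal S\times\Theta_n$ satisfies $\mathrm d(\theta_n,\Theta^*)+g(z_n,\theta_n)>\varepsilon$. As in step 3, a subsequence converges to a point $(\bar z,\bar\theta)\in\mathcal S\times\Theta^*$. Along it, the left-hand side tends to $\mathrm d(\bar\theta,\Theta^*)+g(\bar z,\bar\theta)=0$, a contradiction. ∎

## IV. Illustrative Example

The scalar problem studied numerically in [3, Sec. V-A] has $f(x,u)=x^2-u^2$ and $\ell(x,u)=V(x)=x^2$, so that $\Pi^*(x)=\{x,-x\}$. Let $\mathcal P$ be uniform on $\mathcal S=[-1,1]$, let $\mathbb U=[-1,1]$, and choose the two-neuron policy

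$$
\pi(x,\theta)=a\max(x,0)+b\max(-x,0),\qquad \theta=(a,b)\in[-1,1]^2 .
$$

The excess loss is $x^4(1-a^2)^2$ for $x\ge0$ and $x^4(1-b^2)^2$ for $x\le0$. By (5), one positive sample forces $|a|=1$, and one negative sample forces $|b|=1$. Hence $\Theta_n=\Theta^*=\{-1,1\}^2$ with probability $1-2^{1-n}$. Two samples of opposite sign already make every empirical policy optimal, however poorly their average loss approximates the expected loss.

## References

[1] A. Ghezzi, J. Hoffman, J. Frey, J. Boedecker, and M. Diehl, "Imitation learning from nonlinear MPC via the exact Q-loss and its Gauss-Newton approximation," arXiv:2304.01782, 2023.

[2] N. Chatzikiriakos, K. P. Wabersich, F. Berkel, P. Pauli, and A. Iannelli, "Learning soft constrained MPC value functions: Efficient MPC design and implementation providing stability and safety guarantees," arXiv:2401.07780, 2024.

[3] E. Milios, K. P. Wabersich, F. Berkel, F. Gruber, and M. N. Zeilinger, "Statistically consistent approximate model predictive control," arXiv:2511.09661, 2025.

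[4] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.

[5] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, pp. 595–601, 1949.

[6] H. Bae, J. H. Kim, and W. C. Kim, "Universal approximation of parametric optimization via neural networks with piecewise linear policy approximation," arXiv:2308.10534, 2023.

[7] S. Ma, R. Bassily, and M. Belkin, "The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning," arXiv:1712.06559, 2017.

[8] T. M. Mitchell, "Generalization as search," *Artificial Intelligence*, vol. 18, pp. 203–226, 1982.

[9] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, vol. 13, pp. 21–27, 1967.

[10] R. Reemtsen, "Discretization methods for the solution of semi-infinite programming problems," *J. Optim. Theory Appl.*, vol. 71, pp. 85–103, 1991.

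## Appendix

### A. Necessity of the Standing Conventions

The statement of [3, Theorem 1] lists only continuity of $V$ and $\pi$ and realizability. Its proof also relies on the three conventions below, and the conclusion can fail without any one of them. Stating them explicitly therefore does not weaken the theorem.

In each example, $\mathcal P$ is uniform on $[0,1]$, $\mathbb U=[-1,1]$, $\pi(x,\theta)=\theta$, and $f$ and $V$ vanish identically, so that $L=\ell$.

1) *Admissible inputs:* Take $\Theta=[-2,2]$, which violates Assumption 1, and $\ell(x,u)=(u-2)^2$. Then $\Pi^*(x)=\Theta^*=\{1\}$, whereas $\Theta_n=\{2\}$ for all $n$.

2) *Continuous stage cost:* Take $\Theta=\mathbb U$, $\ell(0,u)=u^2$, and $\ell(x,u)=0$ for $x\neq0$. Then $\Pi^*(0)=\Theta^*=\{0\}$. With probability 1 no sample equals $0$, so $1\in\Theta_n$ for all $n$, and convergence fails at $x=0$.

3) *Meaning of support:* Suppose $\mathcal S$ could be any compact set of probability 1 on which some version of the density is positive. Then $\mathcal S=[0,1]\cup\{2\}$ would qualify. Take $\Theta=\mathbb U$ and $\ell(x,u)=\max(x-1,0)\,u^2$, so that $\Pi^*(2)=\Theta^*=\{0\}$. With probability 1 we have $1\in\Theta_n$ for all $n$, and convergence fails at $x=2$.
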